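# Lower bounds for the two-stage weighted vertex p-center problem with proportional travel time uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-stage robust weighted vertex $p$-center problem $(RPCP_2)$ asks for $p$ centers of minimum worst-case regret when demands and travel times lie in boxes and the allocation is made once they are known. We study proportional boxes, in which each travel time of demand node $i$ lies between its nominal value and $\lambda_i$ times this value. When all factors $\lambda_i$ are equal, we solve the problem in polynomial time if the nominal travel times come from a tree. We then prove that any two distinct rational factors $1\le\lambda<\Lambda$ make it NP-hard on a line, even with known demands. In the plane, under the Exponential Time Hypothesis, the second factor raises the exponent of the running time from $O(\sqrt p)$ to almost $p$. Finally, for factors in $[\lambda,\Lambda]$, we obtain the approximation ratio $1+(\Lambda-\lambda)/(\lambda\Lambda-1)$ by solving deterministic covering problems on the nominal travel times. Unless P = NP, no polynomial-time algorithm with access to such a solver has a better ratio.

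**Keywords:** discrete location; $p$-center problem; minmax regret; computational complexity; approximation threshold

## 1 Introduction

In the weighted vertex $p$-center problem $(PCP)$, $p$ of $m$ sites are selected so that the largest weighted travel time from one of $n$ demand nodes to its nearest center is minimum. In emergency logistics, the centers are chosen before demands and travel times are known, while the allocation can wait. [Duran-Mateluna et al., 2023] model this situation as a minmax regret problem with box uncertainty, denoted by $(RPCP_2)$. They solve it by *column-and-constraint generation* and by *branch-and-cut*, with a deterministic solver as a subroutine.

Their solving times grow quickly with $p$, and they point to the $\binom mp$ feasible solutions as a possible cause. They suggest other branching rules, additional cuts and faster deterministic solvers as improvements. This raises the question of how close $(RPCP_2)$ can be brought to $(PCP)$. The NP-hardness inherited from $(PCP)$ does not answer it. One has to consider travel times for which $(PCP)$ is easier than in general, such as distances on a tree or in the plane.

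We show that the answer depends on a difference between two of their experiments. In the case study, taken from [Lu, 2013], every travel time may increase by the same percentage. In the random instances, the percentage depends on the demand node.

### 1.1 Contribution and Outline

Let the travel time from node $i$ to site $j$ lie in $[t_{ij},\lambda_it_{ij}]$, where $1\le\lambda\le\lambda_i\le\Lambda$. Define

$$\gamma=1+\frac{\Lambda-\lambda}{\lambda\Lambda-1}\quad\text{if }\lambda<\Lambda,\qquad \gamma=1\quad\text{if }\lambda=\Lambda .$$

Then $\gamma\le2$. We obtain a $\gamma$-approximation from $O(m\log(nm))$ deterministic covering problems on the matrix $t$. A common factor therefore gives an exact algorithm, for arbitrary demand intervals.

Our main results are lower bounds for two distinct factors. They hold for every fixed rational pair $1\le\lambda<\Lambda$, however close, and with known demands. Table 1 lists them, with $|I|$ denoting the input size. On a line and in the plane, they show that enumerating the solutions has a nearly optimal worst-case exponent. To our knowledge, no lower bound separating $(RPCP_2)$ from $(PCP)$ on these classes was known.

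| Nominal travel times | One factor | Two factors $\lambda<\Lambda$ |
|---|---|---|
| Line | polynomial | NP-hard; no $2^{o(n+m)}\lvert I\rvert^{O(1)}$ algorithm |
| Tree | polynomial | strongly NP-hard; a PTAS but no FPTAS |
| Totally balanced | polynomial | best polynomial-time ratio exactly $\gamma$ |
| Plane | $\lvert I\rvert^{O(\sqrt p)}$ | no $f(p)\lvert I\rvert^{o(p/\log p)}$ algorithm |

Table 1: Summary of the results. The running time lower bounds assume the Exponential Time Hypothesis (ETH). The approximation lower bounds assume P ≠ NP.

Section 2 reviews related work and states the results we use. Section 3 defines the problem and gives the algorithms. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Literature review

### 2.1 Tractable cases of the deterministic problem

Problem $(PCP)$ is NP-hard on general networks and polynomial on trees ([Kariv and Hakimi, 1979]). It is commonly solved through set covering problems ([Toregas et al., 1971]). Let $V$ be the set of demand nodes and $U$ the set of sites. We use the following version.

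> $(COV)$: given $F,A\subseteq U$ and radii $\ell_i\in[0,\infty]$, find a set $J$ of $p$ sites with $F\subseteq J\subseteq A$ and $\min_{j\in J}t_{ij}\le\ell_i$ for all $i\in V$, or report that none exists.

After removing the nodes covered by $F$, this is an ordinary covering problem on the sites of $A\setminus F$.

A *ball* is a set $\{j\in U: t_{ij}\le\ell\}$. We call $t$ *totally balanced* if the incidence matrix between balls and sites has no square submatrix of order at least three that is the incidence matrix of a cycle. Tree distances have this property ([Tamir, 1983]). Set covering with such a matrix is polynomial ([Hoffman et al., 1985]), and hence so is $(COV)$.

Consider now an edge-weighted planar graph with candidate vertices and with clients that each have their own covering radius. The algorithm of [Marx and Pilipczuk, 2015] for Disjoint Network Coverage finds $k$ candidates covering the most clients in time $|I|^{O(\sqrt k)}$. It thus solves $(COV)$ on planar networks in time $|I|^{O(\sqrt p)}$.

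The same bound holds for *plane instances*, in which the points have integer coordinates and $t_{ij}$ is the Euclidean distance rounded to the nearest integer. Indeed, drawing all node-site segments and adding their crossings as vertices gives a planar network with the same node-site Euclidean distances. The square of such a distance differs from $(\lfloor\ell_i\rfloor+\frac12)^2$ by at least $\frac14$. Polynomially many bits per edge length therefore preserve the covering relation.

### 2.2 Uncertainty representation and complexity

When only the demands are uncertain, [Averbakh and Berman, 1997] reduce the minmax regret $p$-center problem to $n+1$ deterministic ones. This gives a polynomial algorithm on trees, later accelerated by [Banik et al., 2016]. It is the case $\lambda=\Lambda=1$ and the closest predecessor of our Theorem 1. [Averbakh, 2000] gives a related reduction for general minimax problems.

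When the edge lengths of a network are uncertain, the 1-center problem is polynomial on trees ([Averbakh and Berman, 2000]) and strongly NP-hard in general ([Averbakh, 2003]). In that model, travel times are linked through shared edges. Here they vary independently, as in [Lu, 2013] and [Duran-Mateluna et al., 2023], and only their nominal values have a geometric structure.

The idea that a worst-case scenario penalizes a single node comes from these works. In particular, Lemma 1 below refines Theorem 1 of [Duran-Mateluna et al., 2023] and uses the same scenarios.

We rely on two consequences of ETH.

- Vertex Cover on graphs with $N$ vertices and $s$ edges has no $2^{o(N+s)}$ algorithm ([Impagliazzo et al., 2001]).
- Binary constraint satisfaction (2-CSP) with $k$ constraints, alphabet $\Sigma$ and a 3-regular constraint graph has no $f(k)|\Sigma|^{o(k/\log k)}$ algorithm for any computable $f$ ([Marx, 2010]; see [Karthik et al., 2023], Theorem 1.4).

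## 3 Robust weighted vertex p-center problem with proportional boxes

### 3.1 Problem definition

All data are nonnegative rationals. A scenario $w$ independently fixes demands $d_i^w\in[d_i^-,d_i^+]$ and travel times $t^w_{ij}\in[t_{ij},\lambda_it_{ij}]$. A solution $x$ locates a set $J_x$ of exactly $p$ sites, and the other sites are *closed*. Its radius in scenario $w$ and its robustness cost are

$$Z(w,x)=\max_{i\in V}\min_{j\in J_x}d_i^wt_{ij}^w,\qquad RC(x)=\max_w\,\{Z(w,x)-Z_w^*\},$$

where $Z^*_w=\min_xZ(w,x)$. Problem $(RPCP_2)$ minimizes $RC(x)$, and $OPT$ denotes its optimal value.

### 3.2 Evaluating the robustness cost

**Definition 1** *Let $w^-$ be the scenario with all parameters at their lower bounds, and let $Z_0=Z^*_{w^-}$. We set*

$$R_j=\min_{x:\,j\in J_x}Z(w^-,x),\qquad c_{ij}=d_i^+t_{ij},\qquad b_{ij}=\max\{c_{ij},R_j\},\qquad \delta_i(x)=\min_{k\in J_x}c_{ik}.$$

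Note that $b_{ij}\ge R_j\ge Z_0$. Each $R_j$ is found by a binary search over the values $d_i^-t_{ik}$, solving $(COV)$ with $F=\{j\}$ at each step.

**Lemma 1** *For every solution $x$,*

$$RC(x)=\max\Big\{0,\ \max_{i\in V}\ \max_{j\notin J_x}\big(\lambda_i\delta_i(x)-b_{ij}\big)\Big\}.\tag{1}$$

**Proof:** Clearly $RC(x)\ge0$. Fix $i\in V$ and $j\notin J_x$. Obtain $w$ from $w^-$ by raising the demand of $i$ and its travel times to $J_x$ to their upper bounds. Then $Z(w,x)\ge\lambda_i\delta_i(x)$. In this scenario, a solution attaining $R_j$ serves $i$ at cost at most $c_{ij}$ and the other nodes at cost at most $R_j$. Hence $Z_w^*\le b_{ij}$, which proves one inequality.

Conversely, let $w$ satisfy $Z(w,x)>Z_w^*$, and let node $i$ attain $Z(w,x)$. Let $j$ be the center serving $i$ in an optimal solution for $w$. Since $d_i^wt^w_{ij}\le Z_w^*<Z(w,x)$, we have $j\notin J_x$. Moreover, $Z_w^*\ge\max\{d_i^wt_{ij},R_j\}$. With $\tau=\min_{k\in J_x}t_{ik}$, this gives

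$$0<Z(w,x)-Z_w^*\le\min\{d_i^w(\lambda_i\tau-t_{ij}),\ d_i^w\lambda_i\tau-R_j\}.$$

Both coefficients of $d_i^w$ must be positive. Replacing $d_i^w$ by $d_i^+$ thus bounds the right-hand side by $\lambda_i\delta_i(x)-b_{ij}$. □

We call the innermost maximum in (1) the *term* of node $i$.

**Lemma 2** *If $k\in J_x$ and $R_k>Z_0$, then $RC(x)\ge\lambda R_k-Z_0$.*

**Proof:** Let node $i$ attain $Z(w^-,x)$, which is at least $R_k$. In an optimal solution for $w^-$, node $i$ is served at cost at most $Z_0<R_k$, hence by a site outside $J_x$. Starting from $w^-$, multiply the travel times from $i$ to $J_x$ by $\lambda_i$. The optimal radius remains $Z_0$, while the radius of $x$ becomes at least $\lambda R_k$. □

### 3.3 Covering algorithm

By (1), the condition $RC(x)\le\rho$ depends on the closed sites as well as on the nearest centers. We approximate it by a covering problem after guessing the largest value $R_k$ of a center.

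**Definition 2** *Let $z\in\{R_j:j\in U\}$ and $\rho\ge0$. Set $A=\{j:R_j\le z\}$ and $\beta_i=\min_{j\in U}b_{ij}$, and let $k_i$ minimize $c_{ik}$ over $k\in A$. Node $i$ is* rigid *if $\lambda_ic_{ik_i}>\rho+\max\{\beta_i,z\}$. Problem $COV(z,\rho)$ asks for a solution with $J_x\subseteq A$ such that:*

- *for each rigid node $i$, $J_x$ contains $k_i$ and every $j\in U$ with $b_{ij}<\lambda_ic_{ik_i}-\rho$;*
- *each other node $i$ satisfies*

$$\lambda_i\delta_i(x)\le\rho+\max\{\beta_i,z\},\tag{2}$$

$$\lambda_i\delta_i(x)\le\max\{\rho+\beta_i,\ \lambda_i\beta_i\}.\tag{3}$$

Constraints (2) and (3) bound the travel time from $i$ to its nearest center, so this is an instance of $(COV)$.

**Lemma 3** *(a) If $J_x\subseteq A$ and $RC(x)\le\rho$, then $x$ is feasible for $COV(z,\rho)$.*

*(b) Let $x$ be feasible for $COV(z,\rho)$, let $i\in V$ and $j\notin J_x$, and set $\Delta=\lambda_i\delta_i(x)-b_{ij}$. If $\Delta>\rho$, then*

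$$\Delta\le\rho+z-b_{ij}\qquad\text{and}\qquad\Delta\le(\Lambda-1)b_{ij}.\tag{4}$$

**Proof:** (a) Since $\delta_i(x)\ge c_{ik_i}$, a node satisfying (2) is not rigid. Fix $i$ and let $j$ attain $\beta_i$. If $j$ is closed, Lemma 1 gives $\lambda_i\delta_i(x)\le\rho+\beta_i$, so (2) and (3) hold.

Otherwise, $c_{ik_i}\le\delta_i(x)\le c_{ij}\le\beta_i$. Thus (3) holds and $b_{ik_i}\le\max\{\beta_i,z\}$. If $k_i$ is closed, Lemma 1 gives (2). If $k_i$ is located, then $\delta_i(x)=c_{ik_i}$. In this last case, either $i$ is not rigid and (2) holds, or $i$ is rigid and Lemma 1 shows that all the sites it requires are located.

(b) For a rigid node, $\delta_i(x)=c_{ik_i}$ and every closed site gives $\Delta\le\rho$. Hence $i$ is not rigid. As $\lambda_i\delta_i(x)>\rho+b_{ij}\ge\rho+\beta_i$, Constraint (2) gives $\lambda_i\delta_i(x)\le\rho+z$, and Constraint (3) gives $\delta_i(x)\le\beta_i\le b_{ij}$. These imply (4). □

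**Algorithm 1:** *covering algorithm*

1. Compute $R_j$ for all $j\in U$.
2. Sort the list consisting of $0$ and the positive values $\lambda_ic_{ik}-b_{ij}$, for $i\in V$ and $j,k\in U$.
3. For each $z\in\{R_j:j\in U\}$, run a binary search on $\rho$ in this list. Move down when $COV(z,\rho)$ is feasible and up otherwise.
4. Evaluate all the solutions found using (1), and return the best.

**Theorem 1** *If $\lambda_i\in[\lambda,\Lambda]$ for all $i$, Algorithm 1 returns a solution with $RC(x)\le\gamma\,OPT$. It runs in polynomial time apart from $O(m\log(nm))$ calls to $(COV)$.*

**Proof:** The running time is immediate. Let $x^*$ be optimal and consider $z=\max_{k\in J_{x^*}}R_k$. The list contains $OPT$, and by Lemma 3(a) every test with $\rho\ge OPT$ is feasible. The search therefore finds a solution $x$ of $COV(z,\rho)$ for some $\rho\le OPT$.

Suppose that $\Delta=RC(x)>OPT$, and let $b=b_{ij}$ for a pair attaining (1). By (4), $\Lambda>1$ and $z>b\ge Z_0$. Lemma 2 applied to $x^*$ gives $\lambda z\le OPT+b$. Using both inequalities in (4),

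$$\lambda\Delta\le\lambda\,OPT+\lambda z-\lambda b\le(\lambda+1)OPT-(\lambda-1)b\le(\lambda+1)OPT-\frac{\lambda-1}{\Lambda-1}\Delta .$$

Hence $\Delta\le\frac{(\lambda+1)(\Lambda-1)}{\lambda\Lambda-1}OPT=\gamma\,OPT$. □

Together with Section 2.1, this gives the following.

**Corollary 1** *If all factors are equal, $(RPCP_2)$ is polynomial for totally balanced travel times, in particular on trees. It is solvable in time $|I|^{O(\sqrt p)}$ on planar networks and on plane instances.*

The random instances of [Duran-Mateluna et al., 2023] have factors in $[1.1,1.3]$, $[1.4,1.6]$ or $[1.7,1.9]$. For these ranges, $\gamma$ is below $1.47$, $1.17$ and $1.09$ respectively.

### 3.4 Approximation scheme on trees

**Theorem 2** *For every fixed integer $h\ge1$, $(RPCP_2)$ on a tree with arbitrary factors $\lambda_i\ge1$ can be approximated within $1+1/h$ in polynomial time.*

**Proof:** By trying all $m$ values, we may assume that $z=\max_{k\in J_{x^*}}R_k$ is known for an optimal $x^*$. Lemma 2 gives $z-Z_0\le OPT$. For each site of $A=\{j:R_j\le z\}$, round $R_j$ up to a value $Z_0+l(z-Z_0)/h$ with $l\in\{0,\dots,h\}$. This decreases (1) by at most $OPT/h$. It thus suffices to minimize the rounded expression subject to $J_x\subseteq A$.

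Give one color to the located sites, and color the closed sites of $A$ by their rounded values. There are at most $h+2$ colors. Since the sites outside $A$ are always closed, the term of a node depends only on its distance to the nearest site of each color.

Using edges of length zero, make the tree rooted and binary, with the nodes and sites as distinct leaves. A state at a vertex $v$ has three components:

- the number of centers below $v$;
- an inner vector, giving the distance from $v$ to the nearest site of each color below $v$;
- an outer vector, giving the same distances for the sites not below $v$.

Each entry is a distance to a site or $\infty$, so there are at most $(p+1)(m+1)^{2h+4}$ states per vertex. For each state we store the minimum of the largest term below $v$, over the choices below $v$ that realize the first two components. The terms are evaluated with the given outer vector.

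These values are immediate at the leaves. At another vertex, we enumerate the numbers of centers and the inner vectors of the children that combine into those of $v$. The outer vector of a child is then determined by the outer vector of $v$ and the inner vector of its sibling. We take the largest value of a child and minimize over the enumeration. The answer is read at the root, with $p$ centers and an infinite outer vector. □

## 4 Lower bounds

Throughout this section, $1\le\lambda<\Lambda$ are fixed rationals. All instances have known demands $d_i^-=d_i^+=d_i$ and factors $\lambda_i\in\{\lambda,\Lambda\}$.

### 4.1 Totally balanced instances

**Theorem 3** *It is NP-hard to approximate $(RPCP_2)$ within any ratio smaller than $\gamma$, even with unit demands, factors in $\{\lambda,\Lambda\}$ and totally balanced travel times. If $\Lambda\le3\lambda$, the travel times can also be required to be shortest-path distances in a network.*

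**Proof:** We reduce from Vertex Cover in cubic graphs. Let $G$ have $N$ vertices and edge set $E$, so that $|E|\ge N$. Let $1\le\kappa\le N$ be the required size of the cover. Set

$$p=|E|+\kappa,\qquad z=\frac{\Lambda+1}{\lambda+1},\qquad \rho=\lambda z-1=\Lambda-z,\qquad \nu=\frac{\lambda z}{\Lambda}.$$

Then $\nu<1<z$, $\rho>0$ and $\Lambda-1=\gamma\rho$.

*Construction.* The sites form two sets. The set $U_1$ has $p+1\ge N+2$ sites and includes the vertices of $G$. We partition it into $p$ blocks: one pair of sites that are not vertices, and $p-1$ singletons. The set $U_2$ has a site $(e,u)$ for each edge $e$ and each endpoint $u$ of $e$, as in the double subdivision of [Poljak, 1974]. The demand nodes are as follows.

| One node for each | Factor | Travel time $\nu$ to | Travel time $1$ to | Travel time $z$ to |
|---|---|---|---|---|
| block | $\lambda$ | none | the block | all other sites |
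| edge $e=uv$ | $\Lambda$ | $(e,u)$ and $(e,v)$ | all other sites | none |
| pair $(e,u)$ | $\Lambda$ | $(e,u)$ | $u$ and the rest of $U_2$ | all other sites |

Every radius is $1$ or $z$. It equals $1$ exactly when the solution takes one site from each block. Hence $R_j=1$ on $U_1$ and $R_j=z$ on $U_2$.

*Structure of the travel times.* In a cycle submatrix of order at least three, each column belongs to two rows that are incomparable within the submatrix. The balls containing a given site of $U_1$ form a chain, so no such column occurs. The traces on $U_2$ of the balls containing $(e,u)$, where $e=uv$, are $\{(e,u)\}$, $\{(e,u),(e,v)\}$ and $U_2$. They also form a chain, so $t$ is totally balanced. If $\Lambda\le3\lambda$, then $z\le3\nu$, and every $t_{ij}$ is a shortest-path distance in the complete bipartite network with lengths $t$.

*A cover of size $\kappa$ gives $OPT\le\rho$.* Locate the vertices of the cover. For each edge $e$, write $e=uv$ with $v$ in the cover and locate $(e,u)$. The term of a block node is at most $\lambda z-1=\rho$. The term of a node with a center at travel time $\nu$ is at most $\Lambda\nu-1=\rho$.

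Each remaining node is a pair $i=(e,v)$ with $v$ located, and $\delta_i(x)=1$. A closed site $j$ has $R_j=z$ if $j\in U_2$, and $c_{ij}=z$ if $j\in U_1$. The term of $i$ is therefore $\Lambda-z=\rho$.

*A solution with $RC(x)<\Lambda-1$ gives a cover of size at most $\kappa$.* Since $|U_1|>p$, some $j\in U_1$ is closed. Every edge node $i$ has $b_{ij}=1$, so Lemma 1 gives $\delta_i(x)<1$. Thus at least one of the two sites of each edge is located.

If $(e,u)$ and $u$ were both closed, the term of node $(e,u)$ would be at least $\Lambda-1$. Hence every edge with only one located site has a located endpoint. Take the located vertices, and add one endpoint of each edge with two located sites. This is a cover of size at most $p-|E|=\kappa$.

It is therefore NP-hard to distinguish $OPT\le\rho$ from $OPT\ge\gamma\rho$. □

Problem $(COV)$ is polynomial on these instances, which yields the following.

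**Corollary 2** *Unless P = NP, no polynomial-time algorithm with an oracle for $(COV)$ on the nominal travel times has a ratio smaller than $\gamma$ on all instances with factors in $[\lambda,\Lambda]$.*

### 4.2 A generic construction

The remaining lower bounds share one reduction. Its source is a *selection instance*, which consists of integers $1\le\kappa\le N$ and of $s\ge1$ groups. Group $g$ is a list of $q\ge2$ nonempty subsets $S_{g,1},\dots,S_{g,q}$ of $\{1,\dots,N\}$, possibly with repetitions. A set $C$ *satisfies* a group if it contains one of its subsets.

The instance is *positive* if some set of $\kappa$ elements satisfies all groups. It is *negative* if, for every $C$, the sum of $|C|$ and the number of unsatisfied groups exceeds $\kappa$.

We place the elements on an axis so that $R_j$ decreases as the distance from the origin increases. For a node on the other side of the origin, $b_{ij}$ is then the maximum of a decreasing and an increasing sequence. We can make its minimum fall on any chosen element, and this lets the node require that element alone.

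Let $1/\varepsilon$ be a positive integer, to be fixed later. Set

$$\theta_u=1+(N-u)\varepsilon\ \ (0\le u\le N),\qquad z=\theta_0,\qquad\rho=\lambda z-1,$$

$$K=s+\kappa-1,\qquad p=2K+2,\qquad D=N+1/\varepsilon .$$

The *core* lies on an axis. It has $p$ demand nodes, all with factor $\lambda$, and consists of:

- site $0$ at the origin, with a node of demand $2z$ at the same point;
- an *element site* $u$ at $-u$ for $u=1,\dots,N$;
- a node of demand $\varepsilon$ at $-D$, whose weighted distance to site $u$ is $\theta_u$ for $0\le u\le N$;
- for $h=1,\dots,K$, a *triple* of sites at $-3hD-1$, $-3hD$ and $-3hD+1$, with a node of demand $z$ at each of the two outer sites.

Outside the core, each subset $S_{g,a}$ has an *option site* $(g,a)$. For each $u\in S_{g,a}$ there is a *test node* $i=(g,a,u)$ with factor $\Lambda$. Let $T_i>0$ be its travel time to $(g,a)$. We define its demand $d_i$ and an auxiliary ratio $r_u$ by

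$$d_i=\frac{\theta_{u-1}+\rho}{\Lambda T_i},\qquad r_u=\frac{\Lambda\theta_{u-1}}{\theta_{u-1}+\rho}.$$

Consequently,

$$\Lambda d_iT_i-\rho=\theta_{u-1}=d_ir_uT_i.\tag{5}$$

**Definition 3** *The travel times are* admissible *if those within the core are the distances on the axis, every core node $i$ satisfies $t_{ij}\ge t_{i0}+1$ for all option sites $j$, and every test node $i=(g,a,u)$ satisfies:*

- **(A1)** $t_{iu}<r_uT_i\le t_{ij}$ *for every core site $j$ to the left of $u$;*
- **(A2)** $z\,t_{i0}\le r_uT_i$;
- **(A3)** $z\,t_{ij}\le T_i$ *for every option site $j\ne(g,a)$ of group $g$;*
- **(A4)** $t_{ij}>zT_i$ *for every site $j$ that is not an option site of group $g$.*

**Lemma 4** *With admissible travel times, $OPT\le\rho$ if the selection instance is positive, and $OPT>\rho$ if it is negative.*

**Proof:** *The values $R_j$.* By (A2) and (5), every test node has $c_{i0}\le\theta_{u-1}/z\le1$. Site $0$ and the $K$ middle sites therefore serve all nodes within $z$. As $K+2\le p$, we get $R_j\le z$ for every $j$.

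For each core node, consider the sites at weighted distance less than $z$. These $p$ sets are $\{0\}$, $\{1,\dots,N\}$ and the $2K$ outer sites taken singly, and they are pairwise disjoint. A solution of radius less than $z$ thus consists of site $0$, the outer sites and one element site $u$. Its radius is $\theta_u$. Hence $R_u=\theta_u$ for element sites, $R_j=1$ for site $0$ and the outer sites, and $R_j=z$ for the middle and option sites. In particular, all $b_{ij}$ are at least $1$.

*Positive instances.* Let $C$ have $\kappa$ elements and satisfy all groups. Locate site $0$, the middle sites, the sites of $C$, and in each group one option site $(g,a)$ with $S_{g,a}\subseteq C$. This uses $1+K+\kappa+s=p$ sites.

The term of a core node is at most $\lambda z-1=\rho$. Let $i=(g,a,u)$ be a test node. If $(g,a)$ is closed, (A3) gives $\Lambda\delta_i(x)\le(\theta_{u-1}+\rho)/z\le1+\rho$, so its term is at most $\rho$.

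If $(g,a)$ is located, then $\Lambda\delta_i(x)-\rho\le\theta_{u-1}$ by (5). Sites $0$ and $u$ are located. The option sites and the element sites $j<u$ have $R_j\ge\theta_{u-1}$. The core sites to the left of $u$ have $c_{ij}\ge\theta_{u-1}$ by (A1) and (5). Every closed site thus has $b_{ij}\ge\theta_{u-1}$, and the term is again at most $\rho$.

*Negative instances.* Suppose that $RC(x)\le\rho$. If site $0$ or a whole triple were closed, a node placed there would have a term of at least $2\lambda z-1>\rho$. So these sites account for at least $1+K$ centers.

Suppose that all option sites of a group $g$ are closed, and let $i=(g,a,u)$ be one of its test nodes. By (A4), $\Lambda\delta_i(x)>z(\theta_{u-1}+\rho)\ge z+\rho$. For $j=(g,a)$, (A4) also gives $c_{ij}\le c_{i0}\le1$, so $b_{ij}=z$. This contradicts Lemma 1. Every group therefore has a located option site.

Suppose that $(g,a)$ is the only located option site of group $g$. Let $u\in S_{g,a}$ and $i=(g,a,u)$. By (A4) and (5), $\Lambda\delta_i(x)-\rho=\theta_{u-1}$. By (A1) and (5), $b_{iu}=\max\{c_{iu},\theta_u\}<\theta_{u-1}$. Lemma 1 then forces $u$ to be located.

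Let $C$ be the set of located element sites. We have shown that each group not satisfied by $C$ has at least two located option sites. The sum of $|C|$ and the number of such groups is thus at most $p-1-K-s=\kappa$, so the instance is not negative. □

### 4.3 Instances on a line, on a tree and in the plane

**Lemma 5** *A value of $\varepsilon$ and admissible travel times can be computed in polynomial time so that, after scaling by a constant, the travel times are:*

*(a) those of a plane instance;*

*(b) if $q=2$, distances between integer points on a line;*

*(c) if $q=2$, distances in a tree, with all data being ratios of integers bounded by a polynomial in $N+s$.*

**Proof:** Fix $\eta\le\frac12$ such that $1/\eta$ is a positive integer and $(1+\eta)^2\le\Lambda/\lambda$. Set

$$M=\Big\lceil\frac{3(\Lambda+1)}{\eta}\Big\rceil,\qquad\sigma_g=M^g(N+1+q^2)\ \ (0\le g\le s),\qquad B=\frac{2\sigma_s}{\eta},\qquad\varepsilon=\frac{\eta}{100NB}.$$

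Then $(z-1)B=\eta/100$ and $z\le1+\eta$. Since $\theta_{u-1}\ge1$, we have $1+\eta\le\Lambda/(\lambda z)\le r_u\le\Lambda$.

*Placement.* The core lies on the horizontal axis. Let $P_g=(\sigma_g,0)$ and $e_a=(\cos\frac{2\pi a}{q},\sin\frac{2\pi a}{q})$. Place option site $(g,a)$ at $P_g+q^2e_a$.

For a test node $(g,a,u)$, let $Q=(-u-\frac12,0)$. Place the node at $v=P_g-ye_a$, where $y>0$ solves

$$\|v-Q\|=r_u(y+q^2).\tag{6}$$

Such a $y$ exists. The left-hand side is larger at $y=0$, because $\sigma_g>\Lambda q^2$. It is smaller for large $y$, because $r_u>1$. Write $T=y+q^2$ for the distance from $v$ to $(g,a)$, and $L=\|v-Q\|=r_uT$.

*Basic estimates.* We have $N+1\le\sigma_g/3$, so $\sigma_g\le\|P_g-Q\|\le\frac43\sigma_g$. The triangle inequality gives $L\le\frac43\sigma_g+L/(1+\eta)$ and $\sigma_g\le L+T\le(\Lambda+1)T$. Hence

$$L\le\frac{2\sigma_g}{\eta}\le B,\qquad T\ge\frac{3\sigma_{g-1}}{\eta}\ge2q^2,\qquad L-T\ge\eta T\ge3\sigma_{g-1}.\tag{7}$$

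*Distances to the core.* The point $v$ is closer to $P_g$ than to $Q$, so its abscissa is at least $(\sigma_g-N-1)/2\ge\sigma_g/3$. The function $\phi(\xi)=\|v-(-\xi,0)\|$ is therefore convex and increasing for $\xi\ge0$, with $\phi(u+\frac12)=L$. Its slope is at least $\phi'(0)\ge\sigma_g/(3L)\ge\eta/6$. Thus

$$\phi(0)\le\phi(u)\le L-\frac\eta{12},\qquad\phi(\xi)\ge L+\frac\eta{12}\quad\text{for }\xi\ge u+1.\tag{8}$$

*Distances within the group.* For $a'\ne a$, the distance $T'$ from $v$ to $(g,a')$ satisfies $T^2-T'^2=yq^2\|e_a-e_{a'}\|^2$. Here $y\ge T/2$ by (7), and $\|e_a-e_{a'}\|\ge2\sin(\pi/q)\ge4/q$. Hence $T^2-T'^2\ge8T$, and

$$T'\le T-4.\tag{9}$$

*Distances outside the group.* The origin and the option sites of earlier groups lie within $2\sigma_{g-1}$ of $Q$. By (7), their distance from $v$ is at least $L-2\sigma_{g-1}\ge T+1$. The same bound holds for all core sites, since $\phi$ is increasing. As $M\sigma_g\ge3L$, an option site of a later group is at distance at least $M\sigma_g-q^2-\phi(0)\ge2L-q^2\ge T+1$. Thus

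$$\text{every site outside group }g\text{ is at distance at least }T+1\text{ from }v.\tag{10}$$

*Rounding.* Let $H=\lceil400\Lambda/\eta\rceil$. Replace each coordinate outside the core by a multiple of $1/H$ within $1/H$ of it. This takes polynomial time, since $y$ is the positive root of the quadratic equation obtained by squaring (6). Then round each distance to the nearest multiple of $1/H$. Distances within the core do not change, and the others change by less than $4/H\le\eta/(100\Lambda)$.

In (A1)–(A4), rounding therefore changes each travel time, and each product $r_uT_i$, by at most $\eta/100$. The factor $z$ only multiplies quantities bounded by $B$, so it adds at most another $\eta/100$. The total error in each inequality is at most $3\eta/100<\eta/12$. Hence (8) gives (A1) and (A2), (9) gives (A3), and (10) gives (A4). Before rounding, all option sites have abscissa at least $2$, which gives the condition on the core nodes.

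Multiplying all lengths by $H$ and dividing all demands by $H$ proves (a).

If $q=2$, then $e_a=(\pm1,0)$ and all points lie on the axis. We keep their ordinates equal to zero, so the scaled distances are exact integers. This proves (b).

For (c), give each group its own copy of the positive half-axis, attached to the core at the origin. Place every group as group $1$ was placed, and take $B=2\sigma_1/\eta$. Estimates (7)–(9) hold with $g=1$. A path from a test node to any site outside its group passes through the origin, so (10) holds too. Now $B=O(N)$ and $1/\varepsilon=O(N^2)$. All scaled lengths are polynomially bounded integers, and all demands are ratios of such integers. □

**Theorem 4** *For fixed rationals $1\le\lambda<\Lambda$, consider $(RPCP_2)$ with known demands and factors in $\{\lambda,\Lambda\}$.*

*(a) It is NP-hard on a line. Under ETH, it has no $2^{o(n+m)}|I|^{O(1)}$ algorithm there.*

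*(b) On trees it is strongly NP-hard, that is, NP-hard with all numerators and denominators written in unary. It has no FPTAS there unless P = NP.*

*(c) Under ETH, it has no $f(p)|I|^{o(p/\log p)}$ algorithm on plane instances, for any computable $f$.*

*In (a) and (c), coordinates are written in binary.*

**Proof:** Consider a Vertex Cover instance with $N$ vertices, $s$ edges and bound $\kappa$. Create the group $(\{u\},\{v\})$ for each edge $uv$. If a cover of size $\kappa$ exists, the selection instance is positive. Otherwise it is negative, since each unsatisfied group can be satisfied by adding one vertex. The construction has $q=2$ and $n+m=O(N+s)$. Lemmas 4 and 5 give (a) and the hardness in (b).

In the tree instances, $\rho$ is positive and bounded by a constant. By (1), $OPT-\rho$ is a rational with a polynomially bounded denominator. An FPTAS would therefore decide in polynomial time whether $OPT\le\rho$. This completes (b).

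For (c), consider a 2-CSP with $k$ constraints on a 3-regular graph, and let $\kappa=2k/3$ be its number of variables. We may assume that $|\Sigma|\ge2$ and that every constraint allows some assignment. The elements are the pairs (variable, value). Each constraint gives two identical groups, which list its allowed assignments as subsets of two elements. Repetitions bring every list to length $q=|\Sigma|^2$.

A satisfying assignment makes the selection instance positive. Conversely, suppose that a set $C$ shows that the instance is not negative. Unsatisfied groups come in identical pairs, and each pair can be satisfied by adding at most two elements. We obtain a set of at most $\kappa$ elements that satisfies all groups. It contains a value for every variable, hence exactly one, and so it is a satisfying assignment.

Lemmas 4 and 5(a) thus reduce the 2-CSP to a plane instance of size polynomial in $k$ and $|\Sigma|$, with $p=2(2k+\kappa)=16k/3$. The bound of [Marx, 2010] gives (c). □

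For comparison, one enumeration of the solutions gives all values $R_j$, and a second one minimizes (1). This takes time $\binom mp|I|^{O(1)}$. Since $\binom mp\le\min\{2^m,m^p\}$, the exponent in (a) is tight up to a constant factor, and the exponent in (c) up to a factor $O(\log p)$.

## 5 Conclusions

We compared $(RPCP_2)$ with its deterministic counterpart under proportional travel time boxes. With a common factor, it reduces exactly to covering problems on the nominal travel times. With factors in $[\lambda,\Lambda]$, such a reduction achieves the ratio $\gamma$, and no better unless P = NP.

With two factors, the problem is NP-hard on a line, where every robustness cost can be evaluated in polynomial time. Under ETH, no branching rule, family of cuts or deterministic solver can make the algorithms of [Duran-Mateluna et al., 2023] subexponential on these instances. This is a worst-case statement and does not exclude gains in practice.

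Three questions remain open. The first is whether the problem on a line is still NP-hard with polynomially bounded coordinates. The second is whether the factor $\log p$ in the plane can be removed. The third is the best approximation ratio when the factors depend on the site as well as on the node, a case to which our lower bounds apply but our algorithms do not.

## References

- [Averbakh, 2000] Averbakh, I. (2000). Minmax regret solutions for minimax optimization problems with uncertainty. *Operations Research Letters*, 27:57–65.
- [Averbakh, 2003] Averbakh, I. (2003). Complexity of robust single facility location problems on networks with uncertain edge lengths. *Discrete Applied Mathematics*, 127:505–522.
- [Averbakh and Berman, 1997] Averbakh, I. and Berman, O. (1997). Minimax regret p-center location on a network with demand uncertainty. *Location Science*, 5(4):247–254.
- [Averbakh and Berman, 2000] Averbakh, I. and Berman, O. (2000). Algorithms for the robust 1-center problem on a tree. *European Journal of Operational Research*, 123(2):292–302.
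- [Banik et al., 2016] Banik, A., Bhattacharya, B., Das, S., Kameda, T., and Song, Z. (2016). The p-center problem in tree networks revisited. arXiv:1604.07535.
- [Duran-Mateluna et al., 2023] Duran-Mateluna, C., Ales, Z., Elloumi, S., and Jorquera-Bravo, N. (2023). Robust MILP formulations for the two-stage weighted vertex p-center problem. *Computers & Operations Research*, article 106334.
- [Hoffman et al., 1985] Hoffman, A. J., Kolen, A. W. J., and Sakarovitch, M. (1985). Totally-balanced and greedy matrices. *SIAM Journal on Algebraic and Discrete Methods*, 6(4):721–730.
- [Impagliazzo et al., 2001] Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.
- [Kariv and Hakimi, 1979] Kariv, O. and Hakimi, S. L. (1979). An algorithmic approach to network location problems. I: The p-centers. *SIAM Journal on Applied Mathematics*, 37(3):513–538.
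- [Karthik et al., 2023] Karthik C. S., Marx, D., Pilipczuk, M., and Souza, U. (2023). Conditional lower bounds for sparse parameterized 2-CSP: A streamlined proof. arXiv:2311.05913.
- [Lu, 2013] Lu, C.-C. (2013). Robust weighted vertex p-center model considering uncertain data: An application to emergency management. *European Journal of Operational Research*, 230(1):113–121.
- [Marx, 2010] Marx, D. (2010). Can you beat treewidth? *Theory of Computing*, 6:85–112.
- [Marx and Pilipczuk, 2015] Marx, D. and Pilipczuk, M. (2015). Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. arXiv:1504.05476.
- [Poljak, 1974] Poljak, S. (1974). A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15(2):307–309.
- [Tamir, 1983] Tamir, A. (1983). A class of balanced matrices arising from location problems. *SIAM Journal on Algebraic and Discrete Methods*, 4(3):363–370.
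- [Toregas et al., 1971] Toregas, C., Swain, R., ReVelle, C., and Bergman, L. (1971). The location of emergency service facilities. *Operations Research*, 19(6):1363–1373.
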